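# Belief-Markovian policies suffice for long-run average POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a partially observable Markov decision process (POMDP) with a fixed discount factor, an optimal agent only needs its current belief about the hidden state. Whether this remains true in the long run, up to an arbitrarily small loss, was left open by Rosenberg, Solan and Vieille in 2002. We prove that it does, for every finite POMDP and with no ergodicity assumption.

The policy is the ratio of the undiscounted occupancy measures of a non-Markovian policy. We show that this ratio preserves long-run reward guarantees when the occupancy grows subexponentially, and that finite-memory policies have polynomial occupancy growth wherever this is needed.

## 1 Introduction

POMDPs model an agent that acts on a system which it observes imperfectly. The agent's knowledge is summarized by its *belief*, the conditional distribution of the hidden state [2]. We call a policy *belief-Markovian* (or *stationary* [16]) if its action distribution depends on the current belief alone, with no clock and no other memory. For each discount factor, some optimal policy has this form.

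The long-run average criterion is harder. Rosenberg, Solan and Vieille [16] proved that one policy can be ε-optimal for all large horizons and all discount factors close to 1. They obtained a belief-Markovian such policy when the agent observes nothing, and left the general case open. Near-optimal policies were later shown to exist among deterministic policies by Venel and Ziliotto [18], and among finite-memory policies by Chatterjee, Saona and Ziliotto [5]. Both constructions use information that the belief does not contain.

To our knowledge, belief-Markovian policies have otherwise been obtained only under additional hypotheses, such as reachability, coupling or contraction of the filter [4, 6, 14]. No general theorem on MDPs can give the answer, since stationary policies may be far from optimal on a countable state space [17].

We answer the question positively.

**Theorem 1** (Restricted version of Theorem 3). *For every finite POMDP, initial belief and ε > 0, there is a randomized belief-Markovian policy that is ε-optimal for all sufficiently large horizons and all discount factors sufficiently close to 1.*

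Our starting point is the construction of Laroche, Tachet des Combes and Buckman [11], which has antecedents in [1, 3, 7]. It removes the memory of a policy by playing, in each state, the ratio of its state-action occupancy to its state occupancy. We apply it in the space of beliefs, without discounting. An undiscounted occupancy does not record when rewards are collected, so the construction can lower the average reward. The main work is to rule this out.

Section 1.1 illustrates the difficulties, Section 1.2 fixes notations, and Section 1.3 states our result on occupancy ratios. Section 2 presents the main theorem and Section 3 its applications. Section 4 contains the proofs and Section 5 concludes.

### 1.1 Illustrative examples

**Discount-optimal policies can fail.** A machine is *busy*, *ready* or *lost*, and starts busy.

- If the agent *waits*, a busy machine becomes ready with probability 1/2, and a ready machine rings a bell with probability 1/4.
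- If the agent *collects*, a ready machine pays 1 and becomes busy, while a busy machine is lost forever.

Only the bell and the loss are observed. Collecting only after the bell yields a positive average reward.

Now fix a discount factor γ < 1. Along a run of silent waits, the belief converges to the point mass on *ready*, where collecting is strictly optimal. By continuity of the action values, there is a $k$ such that a γ-optimal policy collects after at most $k$ silent waits. Each cycle then loses the machine with probability at least $2^{-k}$. So every discount-optimal policy has long-run average reward 0.

**Occupancy ratios can fail.** Consider the fully observed MDP on $\{0,1,2,\dots\}$ where a step to the right pays 0 and a step to the left pays 1. Starting from 0, let π make $n_k$ round trips $k\to k+1\to k$ before moving on to $k+1$, where $n_k\to\infty$. Its average reward is 1/2. Its undiscounted occupancy μ and the corresponding ratio are

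$$\mu(k,\text{right})=n_k+1,\qquad \mu(k,\text{left})=n_{k-1},\qquad \tilde\pi(\text{left}\mid k)=\frac{n_{k-1}}{n_{k-1}+n_k+1}.$$

The walk driven by $\tilde\pi$ is transient, by Theorem 2(i) below. If $n_k=k+1$, its average reward is again 1/2. If $n_k=2^k$, it is only 1/3.

In the latter case, the expected number of visits of $\tilde\pi$ to $k$ is bounded, while $\mu(k)\ge2^k$. Thus the equality of occupancies, stated in [11] for all σ-finite measures, can fail when the total mass is infinite. This phenomenon goes back to Feinberg and Sonin [8]. We only use an inequality, which we prove.

### 1.2 Background and notations

A finite POMDP has finite sets $\mathcal S,\mathcal A,\mathcal O$ of states, actions and observations, a kernel $p(s',o\mid s,a)$, a reward $r(s,a)\in[0,1]$, and an initial belief $b_0$. A policy maps past actions and observations to a distribution on $\mathcal A$.

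Beliefs are row vectors. Let $P_{a,o}(s,s')=p(s',o\mid s,a)$. After action $a$ at belief $b$, observation $o$ has probability $bP_{a,o}\mathbf 1$ and leads to the belief $bP_{a,o}/(bP_{a,o}\mathbf 1)$. The beliefs $B_t$ thus form an MDP, with kernel denoted $p(b'\mid b,a)$ and reward $r(b,a)=\sum_s b(s)r(s,a)$. We write $\mathcal X_n$ for the finite set of beliefs reachable from $b_0$ in at most $n$ steps, and $\mathcal X=\bigcup_n\mathcal X_n$.

The $n$-step performance and optimal value are

$$\rho_n^\pi(b)=\mathbb E^\pi_b\Big[\frac1n\sum_{t<n}r(S_t,A_t)\Big]=\mathbb E^\pi_b\Big[\frac1n\sum_{t<n}r(B_t,A_t)\Big],\qquad v_n(b)=\sup_\pi\rho_n^\pi(b).$$

Their discounted counterparts $\rho^\pi_\gamma$ and $v_\gamma$ use the weights $(1-\gamma)\gamma^t$.

**Definition 1** (Controller). A controller is a policy with a finite memory set $\mathcal M$ and an initial memory $m_0$. In memory $m$ it plays an action $a(m)$, and after observing $o$ it moves to a memory $m'(m,o)$.

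We use two published results.

- **(F1)** For each belief $b$, the limits $\lim_n v_n(b)$ and $\lim_{\gamma\to1}v_\gamma(b)$ exist and are equal [16]. We denote them by $v(b)$.
- **(F2)** For each $b_0$ and δ > 0, some controller π satisfies $\liminf_n\rho_n^\pi(b_0)\ge v(b_0)-\delta$ [5].

Letting $n\to\infty$ in $(n+1)v_{n+1}(b)\ge n\sum_{b'}p(b'\mid b,a)v_n(b')$ gives

$$c(b,a):=v(b)-\sum_{b'}p(b'\mid b,a)\,v(b')\ge0. \tag{1}$$

Hence $v(B_t)$ is a bounded supermartingale under every policy. We denote its limit by $v(B_\infty)$.

### 1.3 Stopped occupancy measures

In this subsection, $\mathcal X$ is the state space of any countable MDP with finitely many actions, rewards in $[0,1]$ and initial state $x_0$. As above, $\mathcal X_n$ is the set of states reachable in at most $n$ steps. Policies may use side information. We write $\mathcal F_t$ for everything known just before $A_t$ is chosen. Given $\mathcal F_t$ and $A_t$, the next state has law $p(\cdot\mid X_t,A_t)$.

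**Definition 2** (Occupancy and Markovianization). The occupancy of a policy π up to a stopping time $\zeta\le\infty$ is

$$\mu(x,a)=\mathbb E\sum_{t<\zeta}\mathbf 1\{X_t=x,A_t=a\},\qquad \mu(x)=\sum_a\mu(x,a).$$

If every $\mu(x)$ is finite, a *Markovianization* of $(\pi,\zeta)$ is any stationary policy with $\tilde\pi(a\mid x)=\mu(x,a)/\mu(x)$ whenever $\mu(x)>0$. We denote its law by $\tilde{\mathbb P}$.

**Definition 3** (Certified rate). Let $g:\mathcal X\to[-1,1]$. We say that π *earns $g$ until ζ* if there is a bounded adapted process $(H_t)$ with

$$\mathbb E[r(X_t,A_t)+H_{t+1}\mid\mathcal F_t]\ge g(X_t)+H_t\quad\text{on }\{t<\zeta\}. \tag{2}$$

This is the average-reward Bellman inequality, with a bias that may depend on the whole history.

**Theorem 2** (Markovianization preserves certified rates). *Suppose that $\mu(x)<\infty$ for all $x$, and let $\tilde\pi$ be a Markovianization of $(\pi,\zeta)$. There is a randomized stopping time $\tilde\zeta$ for $\tilde\pi$ with the following properties.*

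*(i) The occupancy of $(\tilde\pi,\tilde\zeta)$ is at most μ, and for every $x$,*

$$\tilde{\mathbb P}(\tilde\zeta<\infty,X_{\tilde\zeta}=x)\le\mathbb P(\zeta<\infty,X_\zeta=x).$$

*(ii) Suppose that π earns $g$ until ζ, and that $\mathcal U\subseteq\mathcal X$ satisfies $\mu(\mathcal U\cap\mathcal X_n)\le e^{o(n)}$. Then, $\tilde{\mathbb P}$-almost surely on $\{\tilde\zeta=\infty\}$, for every δ > 0,*

$$\sum_{t<n}\big(r(X_t,A_t)-g(X_t)\big)\ge-\delta n$$

*for all but finitely many $n$ such that $X_n\in\mathcal U$.*

Part (i) is classical in substance [1, 8]. Part (ii) is the new statement.

## 2 The sufficiency of beliefs

**Theorem 3** (Belief-Markovian policies are near-optimal). *For every finite POMDP, initial belief $b_0$ and ε > 0, there is a randomized belief-Markovian policy $\tilde\pi$ such that*

$$\mathbb E^{\tilde\pi}_{b_0}\Big[\liminf_{n\to\infty}\frac1n\sum_{t<n}r(B_t,A_t)\Big]\ge v(b_0)-\varepsilon.$$

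We now discuss the ingredients and the scope of the theorem.

**Gain and bias of a controller:** Fix a controller. Define matrices indexed by $\mathcal S\times\mathcal M$ by

$$K_o\big((s,m),(s',m')\big)=p(s',o\mid s,a(m))\,\mathbf 1\{m'=m'(m,o)\}.$$

The matrix $K=\sum_oK_o$ is stochastic. Let $\bar r(s,m)=r(s,a(m))$. By finite Markov chain theory [15, Chapter 8], the vector $y=\lim_n\frac1n\sum_{t<n}K^t\bar r$ satisfies $Ky=y$, and $\bar r+Kh=y+h$ for some vector $h$. After adding a constant, the entries of $h$ lie in an interval $[0,L]$. Put

$$Y(b,m)=\sum_sb(s)y(s,m),\qquad H(b,m)=\sum_sb(s)h(s,m).$$

If $(B',M')$ is the pair reached from $(b,m)$ after one step of the controller, then

$$\mathbb E\,Y(B',M')=Y(b,m),\qquad r(b,a(m))+\mathbb E\,H(B',M')=Y(b,m)+H(b,m). \tag{3}$$

Moreover $0\le Y(b,m)\le v(b)$, since $Y(b,m)$ is the long-run performance of a policy started at $b$.

**Settled pairs:** We call $(b,m)$ *settled* if $Y(B_t,M_t)$ is almost surely constant in $t$ when the controller starts from $(b,m)$. On settled pairs, the memory can be removed by a direct rule. On the other pairs, the occupancy grows slowly enough for Theorem 2.

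**Proposition 1** (Polynomial growth). *For every controller, there are constants $C,D$ such that, for all $n\ge1$,*

$$\sum_{t\ge0}\mathbb P\big(B_t\in\mathcal X_n\text{ and }(B_t,M_t)\text{ is not settled}\big)\le Cn^D.$$

The set $\mathcal X_n$ itself may be exponentially large. The proof uses the linearity of the unnormalized belief update, which has no counterpart in a general MDP.

**Sharpness of the growth condition:** No exponential rate can be allowed in Theorem 2 (proof in Appendix A.2).

**Proposition 2.** *For every β > 1, there is an example with $\zeta=\infty$, $\mathcal U=\mathcal X$ and $\mu(\mathcal X_n)=O(\beta^n)$, in which π earns a constant $g$ and the conclusion of Theorem 2(ii) fails.*

**Scope:** The policy in Theorem 3 is randomized, and it depends on $b_0$ and ε. We do not claim that it can be made deterministic or independent of $b_0$.

## 3 Direct applications

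### 3.1 Uniform and Blackwell ε-optimality

*Proof of Theorem 1.* Apply Theorem 3 with ε/2. Fatou's lemma gives $\liminf_n\rho_n^{\tilde\pi}(b_0)\ge v(b_0)-\varepsilon/2$. The identity

$$\rho_\gamma^{\tilde\pi}=(1-\gamma)^2\sum_{n\ge1}n\gamma^{n-1}\rho_n^{\tilde\pi}$$

gives the same bound for $\liminf_{\gamma\to1}\rho_\gamma^{\tilde\pi}(b_0)$. We conclude by (F1). ∎

### 3.2 Rewards for information

In active sensing, the reward often depends on the belief itself, for instance through its negative entropy.

**Corollary 1.** *Theorem 1 remains true for any reward $R(b,a)$ that is continuous and convex in $b$.*

*Proof.* Choose finitely many vectors $r_i(\cdot,a)$, $i\in I$, such that

$$R(b,a)-\varepsilon/2\le\max_{i\in I}\sum_sb(s)r_i(s,a)\le R(b,a)\quad\text{for all }b,a.$$

Consider the POMDP with actions $(a,i)$, rewards $r_i(s,a)$ and transitions that ignore $i$. Its optimal values are within ε/2 of those for $R$. After rescaling rewards, Theorem 1 gives an ε/2-optimal belief-Markovian policy for it. The marginal of this policy on $\mathcal A$ generates the same process $(B_t,A_t)$ and earns at least as much under $R$. ∎

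## 4 Proofs

### 4.1 Proof of Theorem 2

We split the reward into a forward and a backward martingale. This device is due to Lyons and Zheng [12]; see also Peyre [13]. Here, time is reversed with respect to the occupancy of the non-Markovian policy.

For a transition $e=(x,a,x')$, let $\mu(e)=\mu(x,a)p(x'\mid x,a)$. This is the expected number of times $t<\zeta$ at which π traverses $e$. Let

$$\kappa(x)=\mathbb P(\zeta<\infty,X_\zeta=x),\qquad\nu(x)=\mu(x)+\kappa(x).$$

Then $\nu(x)$ is the expected number of visits to $x$ at finite times $t\le\zeta$, so

$$\nu(x')=\mathbf 1\{x'=x_0\}+\sum_{e\text{ into }x'}\mu(e). \tag{4}$$

Run $\tilde\pi$. At each time $t$, before the action is chosen, raise a flag with probability $\kappa(X_t)/\nu(X_t)$. Let $\tilde\zeta$ be the time of the first flag. The flags do not affect the trajectory. From $x$, the probability of raising no flag and then traversing $e$ is $\mu(e)/\nu(x)$. In particular, only transitions with $\mu(e)>0$ occur before $\tilde\zeta$, and we only consider those.

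*Proof of (i).* By (4) and induction on $n$,

$$\sum_{t\le n}\tilde{\mathbb P}(X_t=x,\ \tilde\zeta\ge t)\le\nu(x).$$

Letting $n\to\infty$ and multiplying by $\mu(x,a)/\nu(x)$ or by $\kappa(x)/\nu(x)$ gives the two claims.

*Proof of (ii).* We may assume $0\le H_t\le\Lambda$. Set $C=\Lambda+2$. For $\nu(x)>0$, define the average over visits to $x$:

$$\langle W\rangle_x=\frac1{\nu(x)}\,\mathbb E\sum_{t\le\zeta,\ t<\infty}\mathbf 1\{X_t=x\}W_t.$$

It is the expectation for a probability measure on pairs (trajectory, time). Let $\bar H(x)=\langle H\rangle_x$ and

$$H^+(e)=\frac1{\mu(e)}\,\mathbb E\sum_{t<\zeta}\mathbf 1\{(X_t,A_t,X_{t+1})=e\}H_{t+1}.$$

For $e=(x,a,x')$, define the forward and backward increments

$$F(e)=r(x,a)-g(x)+H^+(e)-\bar H(x),\qquad G(e)=H^+(e)-\bar H(x').$$

Along a path with transitions $e_t=(x_t,a_t,x_{t+1})$, the terms $\bar H$ telescope, so

$$\sum_{t<n}\big(r(x_t,a_t)-g(x_t)\big)\ge\sum_{t<n}F(e_t)-\sum_{t<n}G(e_t)-\Lambda. \tag{5}$$

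We claim that, for $\lambda\ge0$,

$$\sum_{e\text{ out of }x}\frac{\mu(e)}{\nu(x)}\exp(-\lambda F(e))\le \exp(\lambda^2C^2/2),\qquad\sum_{e\text{ into }x'}\frac{\mu(e)}{\nu(x')}\exp(\lambda G(e))\le \exp(\lambda^2C^2/2). \tag{6}$$

For the first bound, let $W_t=r(X_t,A_t)-g(X_t)+H_{t+1}-\bar H(x)$ if $t<\zeta$, and $W_t=H_t-\bar H(x)$ if $t=\zeta$. Then $|W_t|\le C$, and $\langle W\rangle_x\ge0$ by (2). Hoeffding's lemma gives $\langle\exp(-\lambda W)\rangle_x\le\exp(\lambda^2C^2/2)$. The visits with $t<\zeta$ that leave through $e$ have probability $\mu(e)/\nu(x)$, and the mean of $W$ over them is $F(e)$. Applying Jensen's inequality and discarding the visits with $t=\zeta$ proves the bound.

For the second bound, apply the same argument to the centered variable $H_t-\bar H(x')$ under $\langle\cdot\rangle_{x'}$. This time, group the visits by their incoming transition and discard the visit at time 0.

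Iterating the first bound in (6), with $\lambda=\delta/C^2$, gives

$$\tilde{\mathbb P}\Big(\tilde\zeta>n,\ \sum_{t<n}F(e_t)\le-\delta n\Big)\le\exp\Big(-\frac{\delta^2n}{2C^2}\Big). \tag{7}$$

Since $\nu(x_0)\ge1$, the probability of following a given path $e_0,\dots,e_{n-1}$ with $\tilde\zeta>n$ is

$$\frac{\mu(x_n)}{\nu(x_n)}\prod_{t<n}\frac{\mu(e_t)}{\nu(x_t)}=\frac{\mu(x_n)}{\nu(x_0)}\prod_{t<n}\frac{\mu(e_t)}{\nu(x_{t+1})}\le\mu(x_n)\prod_{t<n}\frac{\mu(e_t)}{\nu(x_{t+1})}.$$

Fix the endpoint $x_n\in\mathcal U\cap\mathcal X_n$ and multiply the right side by $\exp(\lambda\sum_tG(e_t))$. Sum over all paths with that endpoint, whatever their starting point, first over $e_0$, then over $e_1$, and so on. The second bound in (6) yields

$$\tilde{\mathbb P}\Big(\tilde\zeta>n,\ X_n\in\mathcal U,\ \sum_{t<n}G(e_t)\ge\delta n\Big)\le\mu(\mathcal U\cap\mathcal X_n)\exp\Big(-\frac{\delta^2n}{2C^2}\Big). \tag{8}$$

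Both (7) and (8) are summable in $n$ for every δ > 0. The Borel–Cantelli lemma and (5) conclude the proof. ∎

### 4.2 Proof of Proposition 1

We build a vector of quadratic forms that is nonzero at unsettled pairs and decays exponentially along the trajectory. At a belief reachable in few steps, it cannot be both nonzero and very small. Such beliefs are therefore rarely visited at late times by unsettled pairs. Exponential decay of a related kind appears in the testing of hidden Markov chains [9].

For rational data, the lower bound would follow by clearing denominators. For real data we use the following lemma, proved in Appendix A.1. Say that an integer polynomial has *size at most $n$* if its degree is at most $n$ and the absolute values of its coefficients sum to at most $e^n$.

**Lemma 1.** *Let Θ be a finite family of real numbers and let α > 0. There are a field embedding $\iota:\mathbb Q(\Theta)\to\mathbb R$ and constants $C,D\ge1$ such that:*

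- *$|\iota\theta-\theta|\le\alpha$ for all $\theta\in\Theta$;*
- *$|\iota(P(\Theta))|\ge\exp(-Cn^D)$ for every $n\ge1$ and every integer polynomial $P$ of size at most $n$ with $P(\Theta)\ne0$.*

**Step 1: quadratic forms.** For a word $w=o_1\cdots o_t$, write $K_w=K_{o_1}\cdots K_{o_t}$. For a row vector $z$ on $\mathcal S\times\mathcal M$, define

$$Q_o(z)=(zK_oy)(z\mathbf 1)-(zK_o\mathbf 1)(zy).$$

Identify a pair $(b,m)$ with $z=b\otimes\delta_m$. Then $Q_o(z)$ is the probability of observing $o$, multiplied by the resulting increment of $Y$.

The forms $z\mapsto Q_o(zK_w)$, over all $o$ and all words $w$ including the empty one, span a finite-dimensional space. If this space is zero, every pair is settled and there is nothing to prove. Otherwise, choose a basis $q_1,\dots,q_N$ among these forms and let $q=(q_1,\dots,q_N)$. The space is stable under the substitutions $z\mapsto zK_o$. Hence there are real matrices $R_o$ with

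$$q(zK_w)=q(z)R_w,\qquad R_w=R_{o_1}\cdots R_{o_t}. \tag{9}$$

If $q(b\otimes\delta_m)=0$, then all future increments of $Y$ vanish, so $(b,m)$ is settled.

**Step 2: contraction.** Let $z$ be any probability vector on $\mathcal S\times\mathcal M$. Draw an infinite word in which each prefix $w$ has probability $zK_w\mathbf 1$. Put $\xi_t=zK_w/(zK_w\mathbf 1)$ for its prefix $w$ of length $t$. Since $Ky=y$, the process $\xi_ty$ is a bounded martingale. By homogeneity and martingale convergence,

$$\sum_{|w|=t}|Q_o(zK_w)|^{1/2}=\mathbb E|Q_o(\xi_t)|^{1/2}\le\big(\mathbb E|\xi_{t+1}y-\xi_ty|\big)^{1/2}\longrightarrow0.$$

For a form $Q_o(\,\cdot\,K_{w'})$, the corresponding sum is part of the sum above at length $t+|w'|$, so it also tends to 0. Therefore $\sum_{|w|=t}\|q(z)R_w\|^{1/2}\to0$.

As $z$ ranges over probability vectors, the vectors $q(z)$ span $\mathbb R^N$, because a quadratic form that vanishes on the simplex is zero. It follows that $\sum_{|w|=t}\|R_w\|^{1/2}\to0$ in operator norm. Fix $t_0\ge1$ such that

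$$\sum_{|w|=t_0}\|R_w\|^{1/2}<\frac14. \tag{10}$$

**Step 3: upper bound.** Let Θ consist of the entries of $b_0$, $p$, $y$ and the matrices $R_o$. Apply Lemma 1, letting ι act entrywise on vectors and matrices. Take α small enough that (10) also holds for the matrices $\iota R_w$, and that $\iota\theta\ge2^{-1/t_0}\theta$ for every positive entry θ of $b_0$ or $p$.

Now run the controller from $z_0=b_0\otimes\delta_{m_0}$, so that $\xi_t=B_t\otimes\delta_{M_t}$. A word $w$ of length $t$ has probability $p_w=z_0K_w\mathbf 1$. This is a sum of products of $t+1$ entries of $b_0$ and $p$, so $\iota p_w\ge2^{-(t+1)/t_0}p_w$. When $w$ is observed, (9) gives $q(\xi_t)=q(z_0)R_w/p_w^2$. By submultiplicativity of the norm,

$$\mathbb E\|\iota(q(\xi_t))\|^{1/2}\le2^{(t+1)/t_0}\,\|\iota(q(z_0))\|^{1/2}\sum_{|w|=t}\|\iota R_w\|^{1/2}\le C_1\,2^{-t/t_0}. \tag{11}$$

**Step 4: lower bound.** Let $b\in\mathcal X_n$ and suppose that $(b,m)$ is not settled. Write $b=u/(u\mathbf 1)$, where $u$ is $b_0$ multiplied by at most $n$ matrices $P_{a,o}$. The number $u\mathbf 1$ and the coordinates of $q(u\otimes\delta_m)$ are integer polynomials in Θ of size $O(n)$. One of these coordinates is nonzero, by Step 1. Since $|\iota(u\mathbf 1)|\le e^{O(n)}$, Lemma 1 gives

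$$\|\iota(q(b\otimes\delta_m))\|^{1/2}\ge\exp(-C_2n^D).$$

By (11) and Markov's inequality, the $t$-th term of the sum in Proposition 1 is at most

$$\min\big\{1,\ C_1\exp(C_2n^D)\,2^{-t/t_0}\big\}.$$

The sum of these bounds over $t$ is $O(n^D)$. ∎

### 4.3 Proof of Theorem 3

Let $0<\varepsilon<1$. We prove the bound with $7\varepsilon$ in place of ε. Put $k=\lceil1/\varepsilon\rceil$ and $\eta=\varepsilon^{k+1}/2$. By (F2), fix a controller with

$$Y(b_0,m_0)\ge v(b_0)-\varepsilon\eta. \tag{12}$$

**Step 1: a belief-Markovian rule on settled pairs.** Let $\mathcal Z$ be the set of $b\in\mathcal X$ such that $(b,m)$ is settled for some $m$. For $b\in\mathcal Z$, define

$$\psi(b)=\max_{m:\,(b,m)\text{ settled}}\Big\{H(b,m)+(L+1)\big\lfloor Y(b,m)/\eta\big\rfloor\Big\}.$$

Let $m(b)$ be a maximizer, and set

$$\sigma(b)=a(m(b)),\qquad\ell(b)=\eta\lfloor Y(b,m(b))/\eta\rfloor.$$

Since $0\le H\le L$, the level $\ell(b)$ is the largest value of $\eta\lfloor Y(b,m)/\eta\rfloor$ over settled pairs $(b,m)$. Every possible successor of a settled pair is settled and has the same value of $Y$. Hence, by (3), the belief $B'$ reached from $b\in\mathcal Z$ with action $\sigma(b)$ satisfies

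$$B'\in\mathcal Z,\qquad\ell(B')\ge\ell(b),\qquad r(b,\sigma(b))+\mathbb E\,\psi(B')\ge\ell(b)+\psi(b). \tag{13}$$

In particular, $v(B_t)-\ell(B_t)$ is a nonnegative supermartingale under σ.

**Step 2: where to use this rule.** Let

$$\mathcal D_j=\{b\in\mathcal Z:\ v(b)-\ell(b)\le\varepsilon^j\},\qquad1\le j\le k+1.$$

These sets decrease with $j$. So for some $j\le k$, the probability that the controller visits $\mathcal D_j$ but never $\mathcal D_{j+1}$ is at most $1/k\le\varepsilon$. Write $\mathcal D=\mathcal D_j$ and $\mathcal D'=\mathcal D_{j+1}$. Choose $T$ such that, under the controller,

$$\mathbb P(\mathcal D\text{ is visited, and }\mathcal D'\text{ is not visited by time }T)\le2\varepsilon. \tag{14}$$

Let $\mathcal R$ be the set of beliefs in $\mathcal D$ that are recurrent for the Markov chain defined by σ on $\mathcal Z$. The bounded superharmonic functions $v$ and $v-\ell$ are constant on each recurrent class. Therefore σ never leaves $\mathcal R$, and $v(B_t)$ stays constant once $\mathcal R$ is reached.

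**Step 3: a non-Markovian policy.** Run the controller. Let τ be its first hitting time of $\mathcal D'$ if that time is at most $T$, and let $\tau=\infty$ otherwise. The policy π follows the controller before τ and follows σ from τ on. Let ζ be the first time $t$ at which one of the following holds:

- (a) $t<\tau$ and $v(B_t)-Y(B_t,M_t)>\eta$;
- (b) $T<t<\tau$ and $B_t\in\mathcal D$;
- (c) $t\ge\tau$ and $B_t\notin\mathcal D$;
- (d) $B_t\in\mathcal R$.

Under the controller, $v(B_t)-Y(B_t,M_t)$ is a nonnegative supermartingale. By (12) and the maximal inequality, (a) ever occurs with probability at most ε. By (14), (b) ever occurs with probability at most $2\varepsilon$. By the maximal inequality for $v-\ell$, (c) ever occurs with probability at most $\varepsilon^{j+1}/\varepsilon^j=\varepsilon$. Thus

$$\mathbb P(\zeta<\infty,\ B_\zeta\notin\mathcal R)\le4\varepsilon. \tag{15}$$

The policy π earns $g=v-\varepsilon$ until ζ. Indeed, take $H_t=H(B_t,M_t)$ for $t<\tau$, and $H_t=L+\psi(B_t)$ for $t\ge\tau$. Before τ, inequality (2) follows from (3) and the failure of (a); the switch can only increase $H_{t+1}$, because $H\le L\le L+\psi$. From τ on, it follows from (13) and the failure of (c).

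**Step 4: its occupancy.** Let μ be the occupancy of $(\pi,\zeta)$. The times $t<\zeta$ are of three kinds.

1. *Times $t<\tau$ with $t\le T$.* They contribute mass at most $T+1$, carried by $\mathcal X_T$.
2. *Times $T<t<\tau$.* Here $B_t\notin\mathcal D$, by (b). The pair $(B_t,M_t)$ is not settled: otherwise the failure of (a) would give $v(B_t)-\ell(B_t)\le2\eta=\varepsilon^{k+1}$, and so $B_t\in\mathcal D$. By Proposition 1, these times give mass $O(n^D)$ to $\mathcal X_n$.
3. *Times $t\ge\tau$.* Here $B_t\in\mathcal D\setminus\mathcal R$ and the action is $\sigma(B_t)$. Each such belief is transient for σ, so it receives finite mass.

Hence $\mu(b)<\infty$ for every $b$. Also $\mu(\mathcal R)=0$, by (d). Define

$$\mathcal U=\mathcal X\setminus\big((\mathcal D\setminus\mathcal X_T)\cup\mathcal R\big).$$

Only times of the second kind contribute to $\mathcal U\setminus\mathcal X_T$. Since $\mathcal X_T$ is finite,

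$$\mu(\mathcal U\cap\mathcal X_n)\le\mu(\mathcal X_T)+O(n^D)=O(n^D).$$

Only times of the third kind contribute outside $\mathcal U$. We may therefore choose a Markovianization $\tilde\pi$ that equals σ outside $\mathcal U$. This is our belief-Markovian policy. Let $\tilde\zeta$ be given by Theorem 2, and let

$$E=\{\tilde\zeta=\infty\}\cup\{\tilde\zeta<\infty,\ B_{\tilde\zeta}\in\mathcal R\}.$$

Theorem 2(i) and (15) give $\tilde{\mathbb P}(E)\ge1-4\varepsilon$.

**Step 5: the average reward on $E$.** Write $\Sigma_n=\sum_{t<n}(r(B_t,A_t)-g(B_t))$. Let $n'$ be the last time $t\le n$ with $B_t\in\mathcal U$, or 0 if there is none. Almost surely on $E$, we have $\Sigma_{n'}\ge-o(n)$. This follows from Theorem 2(ii) if $\tilde\zeta=\infty$. Otherwise the trajectory ends in $\mathcal R$, and $n'$ is bounded.

Extend ψ by 0 outside $\mathcal Z$, and put

$$N_n=\sum_{t<n}\big(\psi(B_{t+1})-\tilde{\mathbb E}[\psi(B_{t+1})\mid B_t]\big).$$

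This martingale has bounded increments, so $\max_{t\le n}|N_t|=o(n)$ almost surely. For $n'<t<n$, the belief $B_t$ lies in $\mathcal D$ and the action is $\sigma(B_t)$. By (13),

$$r(B_t,A_t)-g(B_t)\ge\psi(B_t)-\psi(B_{t+1})+N_{t+1}-N_t.$$

Summing gives $\Sigma_n-\Sigma_{n'}\ge-o(n)$, and hence $\Sigma_n\ge-o(n)$. Since $v(B_t)$ converges, almost surely on $E$,

$$\liminf_n\frac1n\sum_{t<n}r(B_t,A_t)\ge v(B_\infty)-\varepsilon=v(B_{\tilde\zeta})-\varepsilon. \tag{16}$$

**Step 6: the limiting value.** By (1), for any policy and stopping time, the expected decrease of $v$ equals the sum of $c$ against the occupancy. Since $c\ge0$, Theorem 2(i) gives

$$\tilde{\mathbb E}\,v(B_{\tilde\zeta})\ge v(b_0)-\sum_{b,a}\mu(b,a)c(b,a)=\mathbb E^\pi v(B_\zeta)\ge\mathbb E^\pi v(B_\infty).$$

Under π, let $Y_\infty$ be the limit of the bounded martingale $Y(B_{t\wedge\tau},M_{t\wedge\tau})$. If $\tau=\infty$, then $v(B_\infty)\ge Y_\infty$. If $\tau<\infty$, then (13) gives

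$$v(B_\infty)\ge\ell(B_\tau)\ge v(B_\tau)-\varepsilon\ge Y_\infty-\varepsilon.$$

By (12), it follows that $\tilde{\mathbb E}\,v(B_{\tilde\zeta})\ge Y(b_0,m_0)-\varepsilon\ge v(b_0)-2\varepsilon$.

Finally, rewards are nonnegative and $v\le1$. So (16) yields

$$\tilde{\mathbb E}\Big[\liminf_n\frac1n\sum_{t<n}r(B_t,A_t)\Big]\ge\tilde{\mathbb E}\,v(B_{\tilde\zeta})-\tilde{\mathbb P}(E^c)-\varepsilon\ge v(b_0)-7\varepsilon.\qquad∎$$

## 5 Conclusion

We proved that the ratio of undiscounted occupancies preserves certified reward rates under subexponential growth, and that no exponential rate is enough. We deduced that, in every finite POMDP, the current belief suffices for near-optimal long-run play. Whether randomization can be removed, and whether one policy can serve all initial beliefs, remain open.

## References

1. E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.
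2. K. J. Åström. Optimal control of Markov processes with incomplete state information. *J. Math. Anal. Appl.* 10, 1965.
3. V. S. Borkar. A convex analytic approach to Markov decision processes. *Probab. Theory Related Fields* 78, 1988.
4. V. S. Borkar. Average cost dynamic programming equations for controlled Markov chains with partial observations. *SIAM J. Control Optim.* 39, 2000.
5. K. Chatterjee, R. Saona, B. Ziliotto. Finite-memory strategies in POMDPs with long-run average objectives. *Math. Oper. Res.* 47, 2022.
6. Y. E. Demirci, A. D. Kara, S. Yüksel. Average cost optimality of partially observed MDPs: contraction of nonlinear filters and existence of optimal solutions and approximations. *SIAM J. Control Optim.* 62, 2024.
7. C. Derman, R. E. Strauch. A note on memoryless rules for controlling sequential control processes. *Ann. Math. Statist.* 37, 1966.
8. E. A. Feinberg, I. M. Sonin. Notes on equivalent stationary policies in Markov decision processes with total rewards. *Math. Methods Oper. Res.* 44, 1996.
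9. S. Kiefer, A. P. Sistla. Distinguishing hidden Markov chains. *LICS*, 2016.
10. S. Lang. *Introduction to Transcendental Numbers*. Addison-Wesley, 1966.
11. R. Laroche, R. Tachet des Combes, J. Buckman. Non-Markovian policies occupancy measures. arXiv preprint, 2022.
12. T. J. Lyons, W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158, 1988.
13. R. Peyre. A probabilistic approach to Carne's bound. *Potential Anal.* 29, 2008.
14. L. K. Platzman. Optimal infinite-horizon undiscounted control of finite probabilistic systems. *SIAM J. Control Optim.* 18, 1980.
15. M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.
16. D. Rosenberg, E. Solan, N. Vieille. Blackwell optimality in Markov decision processes with partial observation. *Ann. Statist.* 30, 2002.
17. S. M. Ross. On the nonexistence of ε-optimal randomized stationary policies in average cost Markov decision models. *Ann. Math. Statist.* 42, 1971.
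18. X. Venel, B. Ziliotto. Strong uniform value in gambling houses and partially observable Markov decision processes. *SIAM J. Control Optim.* 54, 2016.

## A Theory

### A.1 Proof of Lemma 1

The lemma rests on the standard fact that almost every point has finite transcendence type, a notion from [10]. We include a proof of the crude bound that we need.

Write $\mathbb Q(\Theta)=\mathbb Q(t)(\omega)$, where $t=(t_1,\dots,t_k)$ is a transcendence basis and ω is algebraic over $\mathbb Q(t)$. If $k=0$, take ι to be the identity and go directly to the last step.

**A good point near $t$.** Let $P$ be a nonzero integer polynomial in $k$ variables, of degree at most $n$, and let $0<\delta\le1$. In the unit cube centered at $t$, the set $\{|P|<\delta^{kn}\}$ has measure at most $2kn\delta$.

This follows by induction on $k$, starting from the fact that a nonzero integer has absolute value at least 1. Outside a set of measure $2(k-1)n\delta$, the leading coefficient of $P$ in the last variable has absolute value at least $\delta^{(k-1)n}$. Outside a further set of measure $2n\delta$, the last variable is at distance at least δ from all the roots in that variable.

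There are $\exp(O(n^{k+1}))$ integer polynomials of size at most $n$. Take $\delta=\exp(-n^{k+2})$ and apply the Borel–Cantelli lemma. For almost every $t'$ in the cube, there is a constant $C'$ such that

$$|P(t')|\ge\exp(-C'n^{k+3})\quad\text{for all }n\ge1\text{ and all nonzero }P\text{ of size at most }n. \tag{17}$$

Small values of $n$ are covered by enlarging $C'$, since these classes of polynomials increase with $n$. In particular, the coordinates of $t'$ are algebraically independent.

**The embedding.** The number ω is a simple real root of its minimal polynomial over $\mathbb Q(t)$. If $t'$ is close to $t$, the polynomial obtained by substituting $t'$ for $t$ has a real root $\omega'$ close to ω. When $t'$ satisfies (17), the assignment $t\mapsto t'$, $\omega\mapsto\omega'$ defines a field embedding ι. Each $\theta\in\Theta$ is a polynomial in ω with coefficients in $\mathbb Q(t)$. Hence $|\iota\theta-\theta|\le\alpha$ if $t'$ is close enough to $t$.

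**The lower bound.** Fix a basis of $\mathbb Q(\Theta)$ over $\mathbb Q(t)$. Choose a nonzero $s\in\mathbb Z[t]$ such that, for every $\theta\in\Theta$, multiplication by $s\theta$ has a matrix with entries in $\mathbb Z[t]$.

Let $x=P(\Theta)\ne0$, with $P$ of size at most $n$, and put $u=s^nx$. Multiplication by $u$ has a matrix whose entries are polynomials in $\mathbb Z[t]$ of size $O(n)$. Its characteristic polynomial gives a relation $\sum_jc_j(t)u^j=0$. Here the $c_j$ are integer polynomials of size $O(n)$, and $c_0\ne0$ because $u\ne0$. Applying ι, either $|\iota u|\ge1$, or

$$|c_0(t')|\le|\iota u|\sum_{j\ge1}|c_j(t')|\le|\iota u|\,e^{O(n)}.$$

Since $\iota x=\iota u/s(t')^n$, inequality (17) gives $|\iota x|\ge\exp(-Cn^{k+3})$. When $k=0$, use $|c_0|\ge1$ in place of (17). ∎

### A.2 Proof of Proposition 2

Take the second example of Section 1.1 with $n_k=\lceil\beta^k\rceil$. Then $\mu(\mathcal X_n)=O(\beta^n)$. Fix a constant $g$ with $1/(1+\beta)<g<1/2$, and let $r_t$ be the reward of π at time $t$.

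Any window of $n$ consecutive steps contains $O(\log(n+2))$ steps that belong to no round trip. Its total reward is therefore at least $n/2-O(\log(n+2))$, uniformly in its position. It follows that

$$H_t=\inf_{n\ge0}\sum_{s=t}^{t+n-1}(r_s-g)$$

is bounded. It satisfies $H_t\le r_t-g+H_{t+1}$, so π earns $g$.

By Theorem 2(i), $\tilde\zeta=\infty$ almost surely and $\tilde\pi$ visits each state finitely often. Since $\tilde\pi(\text{left}\mid k)\to1/(1+\beta)$, the law of large numbers for martingales shows that its average reward converges almost surely to $1/(1+\beta)<g$. ∎
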